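\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Global convergence rates and attainable accuracy in nonsmooth convex optimization based on probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex, possibly nonsmooth function whose values are exact and whose linear models are random. Given the past, the slope of each model is a $\delta$-subgradient of norm at most $L$ with probability at least $p$, and is arbitrary otherwise. A minimizer lies within distance $R$ of the starting point, and $p,\delta,L,R$ are known.

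For every $p>0$ and every $\epsilon>\delta/p$, we give a method that reaches accuracy $\epsilon$ after $O(L^2R^2/\epsilon^2)$ models and function values in expectation. The constant depends only on $p$ and $\delta/(p\epsilon)$, and not on the dimension. This is the optimal dimension-free order even for exact subgradients. The method solves an expensive auxiliary problem at each iteration. For Lipschitz objectives, a second method reaches the same accuracy in polynomial time, at a worse rate.

The threshold $\delta/p$ is sharp. For fixed $p<1$ and a fixed ratio $\delta/\epsilon>p$, every algorithm needs $\Omega(\min\{n,\exp(cL^2R^2/\epsilon^2)\})$ evaluations in dimension $n$ in the worst case.
\end{abstract}

\section{Introduction}

This paper concerns the unconstrained problem
\[
\min_{x\in\RR^n} f(x),
\]
where $f$ is convex but need not be differentiable, and has a minimizer of norm at most $R$. If a $\delta$-subgradient of norm at most $L$ is available at every point, the subgradient method reaches any accuracy $\epsilon>\delta$ in $O(L^2R^2/(\epsilon-\delta)^2)$ steps \cite{DGN,Kiwiel}. In high dimension the order $\epsilon^{-2}$ cannot be improved, even when $\delta=0$ \cite{NY}.

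Cartis and Scheinberg \cite{CS}, building on \cite{BSV,GRVZ}, asked what happens to complexity bounds when a model is accurate only with probability $p$ and can be arbitrarily wrong the rest of the time. For smooth objectives, exact function values and $p>1/2$, they showed that line search and cubic regularization lose only a constant factor. Their conclusion has since been extended to noisy and stochastic function values \cite{BCS21,BCMS,PS}, to high-probability bounds and corrupted inputs \cite{JSX,SX}, and, under further conditions on the errors, to proximal and accelerated methods \cite{NST,ZLHG}. In all of these works, the function being modeled is smooth. The recent survey \cite{BCS26} has the same restriction.

Smoothness is central to this theory. It ensures that an accurate model produces a descent step, so that a sufficient decrease test can make inaccurate models harmless. A subgradient step need not decrease $f$, and this protection is then lost. Turan et al.\ \cite{TUWA} analyze the normalized subgradient method under random corruption, but they assume an acute-angle condition that fails for general convex functions.

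One might try instead to draw many models at the same point and combine them robustly. The guarantees for such procedures \cite{CSV,PSBR} depend on the spread of the correct answers, and correct subgradients can be far apart. For example, let $p<1$, take an integer $d\ge 1/(1-p)$, and consider on $\RR^d$ the functions
\[
f_j(x)=\max\Big\{-d^{-1/2},\ \max_{i\ne j}x_i\Big\},\qquad j=1,\dots,d.
\]
A uniformly random coordinate vector is an exact subgradient of $f_j$ at the origin with probability at least $p$, and it says nothing about $j$. Testing at the coordinate vectors and at $-d^{-1/2}(1,\dots,1)$ shows that no vector is a $\delta'$-subgradient of all the $f_j$ at the origin unless $\delta'\ge1/(2d)$. When $\delta=0$, one can escape by moving to a random nearby point, where $f$ is differentiable. Quantitative versions of this device, such as the one in \cite{LSV}, require an oracle error that shrinks with the dimension.

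Our purpose is to determine whether the principle of \cite{CS} holds without smoothness, with no dependence on the dimension, and with models whose error $\delta$ is of the same order as the target $\epsilon$. We show that it does, and we identify the exact loss in accuracy. With exact function values and known parameters $p,\delta,L,R$, the results are as follows.
\begin{itemize}
\item For every $p>0$ and $\epsilon>\delta/p$, a method that uses one model and one function value per iteration reaches accuracy $\epsilon$ in at most
\[
\frac{C}{p^5\theta^6}\cdot\frac{L^2R^2}{\epsilon^2},\qquad \theta=1-\frac{\delta}{p\epsilon},
\]
iterations in expectation, where $C$ is an absolute constant (Theorem~\ref{th:main}). This is a bound on evaluations. We do not know how to carry out an iteration efficiently.
\item If $f$ is $L$-Lipschitz, a second method reaches the same accuracy, with probability at least $1/2$, using work that is linear in $n$ and polynomial in $1/p$ and $LR/(\epsilon-\delta/p)$ (Theorem~\ref{th:poly}).
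\item If $p<1$ and $\epsilon$ is below $\delta/p$ by a fixed factor, no algorithm has a dimension-free bound that is subexponential in $L^2R^2/\epsilon^2$ (Theorem~\ref{th:lower}).
\end{itemize}
To our knowledge, no dimension-free polynomial bound was previously known for general convex functions with a fixed $p<1$ and $\delta$ proportional to $\epsilon$.

Both methods replace the sufficient decrease test by a check that $f$ does not fall \emph{below} the model. The threshold has the following informal explanation. Let $s_t$ be the height of the $t$-th model above the optimal value, measured at the unknown minimizer. We choose the query points so that positive heights lose at most $\delta$ per step on average. An accurate model has $s_t\le0$. A height above $\delta/p$ can therefore be maintained on average only by growing geometrically along runs of inaccurate models, and this is impossible because heights are bounded.

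Several ingredients come from other areas. Weighting candidate solutions according to unreliable feedback is standard in noisy search; see \cite{EK}. Moving deliberately to points with higher function values is reminiscent of exploration in bandit convex optimization \cite{BE}. Our weights are computed by following the regularized leader. The regularizer combines the Gaussian smoothing of PAC-Bayesian margin bounds \cite{LST} with chaining, in the spirit of \cite{AA,AB,GG,RST}.

Section~\ref{sec:scheme} presents the first method and bounds its expected stopping time. Section~\ref{sec:poly} gives the polynomial-time method, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:models} discusses sources of random models and inexact function values.

\section{An optimization scheme with random lower models}\label{sec:scheme}

\subsection{Probabilistic lower models}

Norms are Euclidean unless stated otherwise, and $\BB=\{z\in\RR^n:\|z\|\le R\}$.

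\begin{assumption}\label{ass:f}
The function $f:\RR^n\to\RR$ is convex and has a minimizer $x^*\in\BB$. Its values are computed exactly. We write $f_*=f(x^*)$.
\end{assumption}

At a point $x$ of its choice, an algorithm can draw a random vector $g$, which defines the model
\begin{equation}\label{eq:model}
m(z)=f(x)-\delta+g^T(z-x).
\end{equation}

\begin{definition}[accurate models; true and false iterations]\label{def:true}
The model \eqref{eq:model}, and the iteration in which it is drawn, are called \emph{true} if $\|g\|\le L$ and $m(z)\le f(z)$ for all $z\in\BB$. Otherwise they are \emph{false}. Let $I_k$ be the indicator that the $k$-th model is true. The models are \emph{$(p)$-probabilistically $\delta$-accurate} if
\[
P(I_k=1\mid\mathcal F_{k-1})\ge p\quad\text{for all }k,
\]
where $\mathcal F_{k-1}$ is generated by everything that precedes the $k$-th draw, including the point at which it is made.
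\end{definition}

\begin{assumption}\label{ass:models}
The models are $(p)$-probabilistically $\delta$-accurate for some $p\in(0,1]$ and $\delta\ge0$.
\end{assumption}

The probability condition is that of \cite{BSV,CS}. Nothing is assumed about false models, or about which true model is returned. We replace any vector with $\|g\|>L$ by zero, so all slopes have norm at most $L$. For a given method, $N_\epsilon$ denotes the number of models drawn before it first produces an iterate $x$ with $f(x)-f_*\le\epsilon$.

\subsection{The scheme}

Fix $\epsilon>\delta/p$ and put $\eta=\epsilon-\delta/p$. Measure function values in units of $\eta$ and distances in units of $\eta/L$. Until the statement of Theorem~\ref{th:main} we may then assume that
\begin{equation}\label{eq:norm}
L=1,\qquad \delta=pa,\qquad \epsilon=a+1,\qquad a\ge0 .
\end{equation}
The method assigns a score to each candidate minimizer $z\in\BB$, converts the scores into a probability distribution, and queries a weighted mean of that distribution.

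\paragraph{Scores.}
Let $\psi$ be the convex function that vanishes on $(-\infty,0]$ and has $\psi'(s)=\min\{s,\sqrt s\}$ for $s\ge0$. Thus $\psi(s)=s^2/2$ on $[0,1]$ and $\psi(s)=\frac23s^{3/2}-\frac16$ for $s\ge1$. We will use
\begin{equation}\label{eq:psi}
\begin{gathered}
s\psi'(s)\ge\tfrac32\psi(s)\quad\text{and}\quad\psi(s)\le\tfrac12s^2\qquad\text{for all }s,\\
\tfrac12s^{3/2}\le\psi(s)\le s^{3/2}\qquad\text{for }s\ge1 .
\end{gathered}
\end{equation}
Define
\[
D(w,r)=\psi(w)-\psi(r)-\psi'(r)(w-r),\qquad Q(r)=D(-a,r).
\]
Since $Q(r)=a\psi'(r)+r\psi'(r)-\psi(r)$, relations \eqref{eq:norm} and \eqref{eq:psi} give
\begin{equation}\label{eq:Q}
pQ(r)\ge\delta\psi'(r)+\tfrac p2\psi(r).
\end{equation}
This is the inequality in which the threshold $\delta/p$ is used.

For real $v,w,r$, put $\tilde w=\min\{\max\{w,-a\},r\}$ and define
\begin{equation}\label{eq:phi}
\varphi(v,w,r)=\psi(v)-\psi(w)+D(\tilde w,r)-pQ(r).
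\end{equation}
If $r\le0$, then $D(\tilde w,r)=Q(r)=0$. If $r>0$, then $\tilde w$ is the projection of $w$ onto $[-a,r]$, and $D(\cdot,r)$ is convex with minimum value $0$ at $r$. In either case,
\begin{equation}\label{eq:clip}
0\le D(\tilde w,r)\le\min\{Q(r),D(w,r)\},\qquad
D(\tilde w,r)=\begin{cases}Q(r)&\text{if }w\le-a,\\ 0&\text{if }w\ge r.\end{cases}
\end{equation}
In the algorithm, $v$ and $w$ are the shifted values at $z$ of the previous model and the new one. The first two terms of \eqref{eq:phi} therefore telescope. The last two form a bet: the candidate $z$ pays $pQ(r)$, and it receives $Q(r)$ if the new model is as low at $z$ as a true model must be at $x^*$.

\paragraph{Distributions.}
Let $\mathcal P$ be the set of probability measures on $\BB$, and write $\nu[u]=\int u\,d\nu$. Set
\begin{equation}\label{eq:param}
K=3\epsilon,\qquad \kappa=10^{-7}\,\frac p\epsilon,\qquad \sigma_j=\kappa\,2^{7j/8},\qquad c_j=\frac{6K}{\kappa}\,2^{3j/2}\qquad(j\ge0).
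\end{equation}
Let $\gamma_j$ be the Gaussian measure $N(0,\sigma_j^2I)$ on $\RR^n$. With $*$ denoting convolution and $\KL$ relative entropy, define
\[
\Omega(\nu)=\sum_{j\ge0}c_j\,\KL(\nu*\gamma_j\,\|\,\gamma_j),\qquad
\Delta(\nu,\mu)=\sum_{j\ge0}c_j\,\KL(\nu*\gamma_j\,\|\,\mu*\gamma_j).
\]
For a point mass at $z$, the $j$-th term of $\Omega$ is $c_j\|z\|^2/(2\sigma_j^2)$. By convexity,
\begin{equation}\label{eq:Omega}
0\le\Omega(\nu)\le\frac{3KR^2}{\kappa^3}\sum_{j\ge0}2^{-j/4}\le\frac{19KR^2}{\kappa^3}\qquad\text{for all }\nu\in\mathcal P .
\end{equation}
For a continuous function $U$ on $\BB$, let
\begin{equation}\label{eq:Phi}
\Phi(U)=\max_{\nu\in\mathcal P}\ \{\nu[U]-\Omega(\nu)\}.
\end{equation}
Lemma~\ref{lem:leader} below shows that there is a unique maximizer, which we denote by $\mu_U$. For $U=0$ it is the point mass at the origin, and $\Phi(0)=0$.

\begin{algorithm}[A method with random lower models]\label{alg:main}\leavevmode
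\begin{description}
\item[Initialization.] Set $t=0$, $x^0=0$, $b_0=f(x^0)$, $U_0\equiv0$ and $v_{-1}\equiv r_0\equiv1$.

\item[1. Compute a model.] Draw a model $m$ at $x^t$, and set $v(z)=m(z)-b_t+1$.

\item[2. Compute a trial point.] Set
\[
U(z)=U_t(z)+\varphi\big(v_{t-1}(z),v(z),r_t(z)\big).
\]
Let $r=v$ if $\mu_U[\psi(v)]\ge\psi(1)$, and $r\equiv1$ otherwise. Set
\[
x=\frac{\int z\,\psi'(r(z))\,d\mu_U(z)}{\int\psi'(r(z))\,d\mu_U(z)} .
\]

\item[3. Check the model.] Compute $f(x)$ and test whether $f(x)\ge m(x)$.

\item[4. Successful step.] If the test holds, set $m_t=m$, $v_t=v$, $U_{t+1}=U$, $r_{t+1}=r$, $x^{t+1}=x$ and $b_{t+1}=\min\{b_t,f(x)\}$. Increase $t$ by one and go to Step 1.

\item[5. Unsuccessful step.] Otherwise, discard the model and go to Step 1.
\end{description}
\end{algorithm}

The denominator in Step 2 is positive because $\mu_U[\psi(r)]\ge\psi(1)=1/2$. Every trial point is an average of points of $\BB$, and so lies in $\BB$.

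\subsection{Elements of the convergence rate analysis}

We call the iterations that share a value of $t$ a \emph{stage}. A stage ends with its only successful iteration. Let $\mathcal H_t$ be the history at the start of stage $t$, and let $T_\epsilon$ be the first $t$ with $f(x^t)-f_*\le\epsilon$. Write
\[
\mu_t=\mu_{U_t},\qquad u_t=U_{t+1}-U_t=\varphi(v_{t-1},v_t,r_t),\qquad H_t=\max\{1,v_{t-1},v_t\}.
\]

The analysis rests on two observations. The potential $\Phi(U_t)$ falls by a fixed amount in every stage, whatever the models are. On the other hand, until time $T_\epsilon$ the candidate $x^*$ does not lose its bets in expectation, which bounds the potential from below. We begin with the basic properties of a stage.

\begin{lemma}\label{lem:stage}
Let Assumptions \ref{ass:f} and \ref{ass:models} hold. Almost surely, for every $t$:
\begin{itemize}
\item[(i)] Given $\mathcal H_t$, the expected number of iterations in stage $t$ is at most $1/p$, and $m_t$ is true with probability at least $p$.
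\item[(ii)] $v_t(x^t)+\delta\ge r_t(x^t)$.
\item[(iii)] If $t<T_\epsilon$, then $v_t(x^*)\le4R$. If in addition $m_t$ is true, then $v_t(x^*)\le-a$.
\end{itemize}
\end{lemma}

\begin{proof}
A true model passes the test in Step 3. Hence each iteration ends the stage with conditional probability at least $p$, and $m_t$ is true whenever the first model of the stage is true. This proves (i).

For (ii), note that $v_t(x^t)+\delta=f(x^t)-b_t+1\ge1$, which settles the case $r_t\equiv1$. Otherwise $t\ge1$ and $r_t=v_{t-1}$. The test that ended stage $t-1$, together with $b_t\le b_{t-1}$, gives
\[
r_t(x^t)=m_{t-1}(x^t)-b_{t-1}+1\le f(x^t)-b_t+1 .
\]

For (iii), we have $b_t>f_*+a+1$, so $v_t(x^*)\le m_t(x^*)-f_*-a$. If $m_t$ is true, the right side is at most $-a$. Since $p>0$, some true model exists at $x^t$, and evaluating it at $x^*$ gives $f(x^t)-\delta\le f_*+2R$. Therefore $m_t(x^*)\le f_*+4R$ in all cases.
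\end{proof}

\subsection{Bounding the average score of a stage}

\begin{lemma}\label{lem:mean}
In every stage,
\[
\mu_t[u_t]\le-\frac p{512}\,\mu_t\big[H_t^{3/2}\big].
\]
\end{lemma}

\begin{proof}
Write $\mu,v,w,r,H$ for $\mu_t,v_{t-1},v_t,r_t,H_t$. Put
\[
M=\mu[\psi(r)]=\max\{\tfrac12,\mu[\psi(v)]\},\qquad S=D(w,r)-D(\tilde w,r).
\]
By \eqref{eq:clip}, $S\ge0$. Expanding $D(w,r)$ in \eqref{eq:phi} and using \eqref{eq:Q}, we obtain
\[
u_t\le\big(\psi(v)-\psi(r)\big)-\psi'(r)(w-r+\delta)-\tfrac p2\psi(r)-S .
\]
The first term has nonpositive mean under $\mu$. Since $w-r$ is affine, the definition of $x^t$ and Lemma~\ref{lem:stage}(ii) give
\[
\mu[\psi'(r)(w-r+\delta)]=\mu[\psi'(r)]\,\big(w(x^t)-r(x^t)+\delta\big)\ge0 .
\]
Thus
\begin{equation}\label{eq:mean1}
\mu[u_t]\le-\tfrac p2M-\mu[S].
\end{equation}

Let $h=\max\{1,v\}$, so that $r\le h$ and $H=\max\{h,w\}$. At a point where $w\ge16h$, relations \eqref{eq:psi} and \eqref{eq:clip} imply
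\[
S=D(w,r)\ge\psi(w)-w\psi'(r)\ge\tfrac12w^{3/2}-w\sqrt h\ge\tfrac14w^{3/2}.
\]
Hence $H^{3/2}\le64h^{3/2}+4S$ everywhere. Also $h^{3/2}\le1+2\psi(v)$, so $\mu[h^{3/2}]\le4M$. It follows that $\mu[H^{3/2}]\le256M+4\mu[S]$. Together with \eqref{eq:mean1}, this proves the lemma.
\end{proof}

We also need to control the size and regularity of the scores. Call a function $\phi:\RR^2\to\RR$ \emph{$A$-regular} if the following holds for every $h\ge1$: on the set $\{(v,w):\max\{v,w\}\le h\}$, we have $|\phi|\le Ah^{3/2}$, and $\phi$ is Lipschitz with constant $A\sqrt h$ in the maximum norm.

\begin{lemma}\label{lem:regular}
The functions $\varphi(v,w,1)$ and $\varphi(v,w,v)$ of $(v,w)$ are $K$-regular.
\end{lemma}

\begin{proof}
Let $v,w\le h$ and $r\in\{1,v\}$. We have $0\le Q(r)\le\sqrt h\,(h+a)\le\epsilon h^{3/2}$. By \eqref{eq:clip}, $|\varphi|\le(1+\epsilon)h^{3/2}\le Kh^{3/2}$.

Both functions are continuous and piecewise continuously differentiable. The derivative in $w$ is either $-\psi'(w)$ or $-\psi'(r)$, and so has absolute value at most $\sqrt h$. The derivatives in $r$ of $D(\tilde w,r)$ and of $pQ(r)$ both lie between $0$ and $\psi''(r)(r+a)\le\epsilon\sqrt h$. The total derivative in $v$ therefore has absolute value at most $(1+\epsilon)\sqrt h$. The two bounds add up to $(2+\epsilon)\sqrt h\le K\sqrt h$.
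\end{proof}

\subsection{Bounding the change in the potential}

The first lemma is the usual strong concavity property of an entropy-regularized problem.

\begin{lemma}\label{lem:leader}
Problem \eqref{eq:Phi} has a unique maximizer $\mu_U$, and
\[
\nu[U]-\Omega(\nu)\le\Phi(U)-\Delta(\nu,\mu_U)\qquad\text{for all }\nu\in\mathcal P .
\]
\end{lemma}

\begin{proof}
The set $\mathcal P$ is weakly compact, and relative entropy is jointly weakly lower semicontinuous. So a maximizer $\mu$ exists. For $s\in(0,1)$, let $\nu_s=(1-s)\mu+s\nu$. Splitting the logarithm in each relative entropy gives the identity
\[
(1-s)\Omega(\mu)+s\Omega(\nu)=\Omega(\nu_s)+(1-s)\Delta(\mu,\nu_s)+s\Delta(\nu,\nu_s).
\]
Therefore
\[
\Phi(U)\ge\nu_s[U]-\Omega(\nu_s)\ge(1-s)\Phi(U)+s\big(\nu[U]-\Omega(\nu)\big)+s\Delta(\nu,\nu_s).
\]
Subtract $(1-s)\Phi(U)$, divide by $s$, and let $s\to0$. Lower semicontinuity gives the stated inequality. If $\nu$ is also a maximizer, then $\nu*\gamma_0=\mu*\gamma_0$, and hence $\nu=\mu$.
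\end{proof}

By uniqueness and compactness, $\mu_U$ depends continuously on $U$ in the uniform norm. In particular, the iterates are measurable.

The scores are not concave in $z$, and they can be very large on sets of small probability. The next lemma treats each range of magnitudes at its own Gaussian scale. Large scores can be smoothed coarsely, and this is what keeps the bound \eqref{eq:Omega} of order $R^2$.

\begin{lemma}\label{lem:transport}
Let $v,w$ be affine functions on $\RR^n$ whose gradients have norm at most $1$, and let $H=\max\{1,v,w\}$. If $u=\phi(v,w)$ with $\phi$ $K$-regular, then for all $\mu,\nu\in\mathcal P$,
\[
\nu[u]-\Delta(\nu,\mu)\le\mu[u]+1500\,K\kappa\,\mu\big[H^{3/2}\big].
\]
\end{lemma}

\begin{proof}
After dividing $u$ and the $c_j$ by $K$, we may assume $K=1$. Put
\[
y=u+400\kappa H^{3/2}.
\]
Since $\kappa\le10^{-7}$, the function $y$ is a $2$-regular function of $(v,w)$.

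\emph{Decomposition by magnitude.} For $j\ge0$, let $\chi_j$ be the function on $[1,\infty)$ that equals $1$ at $2^j$, vanishes at the other powers of two, and is linear between consecutive powers. The $\chi_j$ sum to $1$. Set $y_j=y\,\chi_j(H)$, so that $y=\sum_jy_j$ and $|y|=\sum_j|y_j|$. The function $y_j$ vanishes unless $2^{j-1}<H<2^{j+1}$, and
\[
|y_j|\le6\cdot2^{3j/2}=\kappa c_j .
\]
As a function of $(v,w)$, it is globally Lipschitz in the maximum norm with constant
\[
2\cdot2^{(j+1)/2}+6\cdot2^{3j/2}\cdot2^{1-j}\le15\cdot2^{j/2}.
\]

\emph{Smoothing errors.} Let $Z$ be a standard Gaussian vector in $\RR^n$, and put
\[
\xi=\max\{|\nabla v^TZ|,|\nabla w^TZ|\},\qquad e_j(z)=\EE\,|y_j(z+\sigma_jZ)-y_j(z)| .
\]
Then $\EE\,\xi\le2$ and $\EE\,\xi^{16}\le2\cdot15!!<5\cdot10^6$. The Lipschitz bound gives $e_j(z)\le30\kappa\,2^{3j/2}$. The indices with $2^j\le4H(z)$ thus contribute at most $372\kappa H(z)^{3/2}$ to $\sum_je_j(z)$.

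If $2^j>4H(z)$, then $y_j(z)=0$, and $y_j(z+\sigma_jZ)\ne0$ requires $\sigma_j\xi>2^{j-2}$. By Markov's inequality,
\[
e_j(z)\le6\cdot2^{3j/2}\,\big(4\kappa\,2^{-j/8}\big)^{16}\,\EE\,\xi^{16}\le3\cdot10^7(4\kappa)^{16}\,2^{-j/2}.
\]
These terms sum to less than $\kappa$. Hence
\begin{equation}\label{eq:smooth}
\sum_{j\ge0}e_j(z)\le400\kappa H(z)^{3/2}.
\end{equation}

\emph{Change of measure.} We use the Gibbs variational inequality $\alpha[q]\le\KL(\alpha\|\beta)+\log\beta[e^q]$ with $q=y_j/c_j$. Since $|q|\le\kappa\le1$, we have $e^q\le1+q+\kappa|q|$. Together with $\log(1+s)\le s$, this gives
\[
(\nu*\gamma_j)[y_j]\le c_j\KL(\nu*\gamma_j\|\mu*\gamma_j)+(\mu*\gamma_j)\big[y_j+\kappa|y_j|\big].
\]
Removing the convolutions from the two integrals yields
\[
\nu[y_j]\le c_j\KL(\nu*\gamma_j\|\mu*\gamma_j)+\mu\big[y_j+\kappa|y_j|\big]+\nu[e_j]+2\mu[e_j].
\]
Only finitely many $y_j$ are nonzero on $\BB$. Summing over $j$, and using \eqref{eq:smooth} and $|y|\le2H^{3/2}$, we get
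\[
\nu[y]\le\Delta(\nu,\mu)+\mu[y]+802\kappa\,\mu[H^{3/2}]+400\kappa\,\nu[H^{3/2}].
\]
When the definition of $y$ is substituted, the terms in $\nu[H^{3/2}]$ cancel. This leaves the claimed inequality, with $1202$ in place of $1500$.
\end{proof}

\begin{lemma}\label{lem:drop}
In every stage, $\Phi(U_{t+1})\le\Phi(U_t)-p/1024$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leader},
\[
\Phi(U_{t+1})\le\Phi(U_t)+\sup_{\nu\in\mathcal P}\{\nu[u_t]-\Delta(\nu,\mu_t)\}.
\]
The function $r_t$ is either $v_{t-1}$ or the constant $1$, so Lemmas \ref{lem:regular} and \ref{lem:transport} apply to $u_t$. Combined with Lemma~\ref{lem:mean}, they bound the supremum by
\[
\Big(1500K\kappa-\frac p{512}\Big)\,\mu_t[H_t^{3/2}].
\]
Finally, $1500K\kappa\le p/1024$ by \eqref{eq:param}, and $H_t\ge1$.
\end{proof}

\subsection{Final bound on the expected stopping time}

We state the result in the original units.

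\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:f} and \ref{ass:models} hold, let $\epsilon>\delta/p$, and put $\theta=1-\delta/(p\epsilon)$. Algorithm~\ref{alg:main}, applied after the scaling \eqref{eq:norm}, satisfies
\[
\EE(N_\epsilon)\le\frac{C}{p^5\theta^6}\cdot\frac{L^2R^2}{\epsilon^2},
\]
where $C$ is an absolute constant. By that time it has computed $N_\epsilon+1$ function values.
\end{theorem}

\begin{proof}
We work first in the units of \eqref{eq:norm}. Fix an integer $l$ and let $T=\min\{T_\epsilon,l\}$. Take $\nu$ in \eqref{eq:Phi} to be the point mass at $x^*$. Then \eqref{eq:Omega} and Lemma~\ref{lem:drop} give
\begin{equation}\label{eq:sandwich}
U_T(x^*)-\frac{19KR^2}{\kappa^3}\le\Phi(U_T)\le-\frac{pT}{1024}.
\end{equation}

Let $W_t$ be the value of $D(\tilde w,r)-pQ(r)$ at $w=v_t(x^*)$ and $r=r_t(x^*)$. The other terms of the score telescope. By Lemma~\ref{lem:stage}(iii) and $\psi(4R)\le8R^2$,
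\[
U_T(x^*)\ge-8R^2+\sum_{t<T}W_t .
\]
The event $\{t<T\}$ and the number $Q(r_t(x^*))$ are determined by $\mathcal H_t$. On this event $W_t$ is bounded, and \eqref{eq:clip} and Lemma~\ref{lem:stage}(iii) give
\[
W_t\ge Q(r_t(x^*))\,\big(\one\{m_t\text{ is true}\}-p\big).
\]
By Lemma~\ref{lem:stage}(i), the right side has nonnegative conditional expectation. Hence $\EE\,U_T(x^*)\ge-8R^2$.

Take expectations in \eqref{eq:sandwich} and let $l\to\infty$. Using \eqref{eq:param}, we obtain
\[
\EE(T_\epsilon)\le\frac{1024}p\Big(\frac{19K}{\kappa^3}+8\Big)R^2\le\frac{C\epsilon^4R^2}{p^4}.
\]
Lemma~\ref{lem:stage}(i) also gives $\EE(N_\epsilon)\le\EE(T_\epsilon)/p$. To return to the original units, replace $\epsilon$ by $\epsilon/\eta=1/\theta$ and $R$ by $LR/(\theta\epsilon)$.
\end{proof}

\begin{remark}
For fixed $p$ and $\theta$, the bound has the same order as that of the subgradient method with exact subgradients, with no logarithmic factor. The condition $p>1/2$ is not needed. The constant $C$ is very large, and we do not claim that the powers of $p$ and $\theta$ are optimal.
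\end{remark}

\begin{remark}
If the method is stopped after twice the bound of Theorem~\ref{th:main}, its best iterate is $\epsilon$-optimal with probability at least $1/2$. The best point from $k$ successive runs is $\epsilon$-optimal with probability at least $1-2^{-k}$.
\end{remark}

\section{A polynomial-time method}\label{sec:poly}

Step 2 of Algorithm~\ref{alg:main} optimizes over probability measures. We now show that every accuracy above $\delta/p$ can also be reached with polynomial work. In this section $f$ is assumed to be $L$-Lipschitz on $\RR^n$, and we count arithmetic operations on real numbers.

We use the following consequence of \cite[Theorem 4.3.13]{GLS}. Given only the values of a convex $L'$-Lipschitz function on $\RR^d$, a deterministic algorithm minimizes it over a ball of radius $R$ to within $\zeta$, using a number of evaluations and operations that is polynomial in $d$ and $\log(2+L'R/\zeta)$. We apply this only on subspaces spanned by model slopes, whose dimension is bounded independently of $n$.

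Scale so that $L=R=1$. We may assume $\epsilon<1$, since otherwise the origin is $\epsilon$-optimal. Set
\[
\eta=\epsilon-\frac\delta p,\qquad \zeta=\frac{p\eta}6,\qquad T=\Big\lceil\frac4{\zeta^2}\Big\rceil,\qquad J=\Big\lceil\frac1p\log\frac8\eta\Big\rceil .
\]

\begin{algorithm}[A random walk on lower models]\label{alg:poly}\leavevmode
\begin{description}
\item[Initialization.] Set $V=\{0\}$. Repeat the following three steps, which form an \emph{epoch}.

\item[1. Compute an iterate.] Using function values, find a point $\hat x$ that minimizes $f$ over $V\cap\BB$ to within $\zeta$. Set $r_0\equiv f(\hat x)$.

\item[2. Compute models.] For $j=0,\dots,J-1$, set $x_1=0$ and do the following for $t=1,\dots,T$.
\begin{itemize}
\item[(a)] Draw a model $m$ at $x_t$. Find a point $z$ that minimizes $f-m$ over $V\cap\BB$ to within $\zeta$.
\item[(b)] Set $\ell_t=m$ if $f(z)\ge m(z)$, and $\ell_t=r_j$ otherwise.
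\item[(c)] Let $x_{t+1}$ be the projection of $x_t-\nabla(\ell_t-r_j)/(2\sqrt T)$ onto $V\cap\BB$.
\end{itemize}
Then choose $r_{j+1}$ uniformly at random from $\ell_1,\dots,\ell_T$.

\item[3. Enlarge the subspace.] Replace $V$ by the span of $V$ and all slopes drawn in this epoch.
\end{description}
\end{algorithm}

In a given epoch, let $y$ be the orthogonal projection of $x^*$ onto $V$. Call the epoch \emph{revealing} if some slope $g$ drawn in it satisfies $|g^T(x^*-y)|>\zeta$.

\begin{lemma}\label{lem:reveal}
Suppose that the iterate of an epoch satisfies $f(\hat x)-f_*>\epsilon$. Given the history up to that moment, the epoch is revealing with probability at least $\eta/(8J)$.
\end{lemma}

\begin{proof}
All probabilities are conditional on this history. Let $\lambda$ be the probability that the epoch is revealing, and put $s_j=r_j(y)-f_*$. By induction, every $r_j$ and every $\ell_t$ is at most $f+\zeta$ on $V\cap\BB$. Since $\|y-x^*\|\le1$, it follows that $s_j\le2$. Also, $s_0>\epsilon$.

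In both cases of Step 2(b), we have $(\ell_t-r_j)(x_t)\ge-\delta-\zeta$. Put $d_t=\nabla(\ell_t-r_j)$, so that $\|d_t\|\le2$. The projection step gives
\[
d_t^T(x_t-y)\le\sqrt T\,\big(\|x_t-y\|^2-\|x_{t+1}-y\|^2\big)+1/\sqrt T .
\]
Averaging over $t$, we find that $\frac1T\sum_td_t^T(x_t-y)\le2/\sqrt T\le\zeta$. Hence, for every realization,
\[
\frac1T\sum_{t=1}^T\ell_t(y)\ge r_j(y)-\delta-2\zeta .
\]
Given the history up to the choice of $r_j$, the mean of $s_{j+1}$ is therefore at least $s_j-\delta-2\zeta$.

True models are never replaced in Step 2(b). So, given the same history, $r_{j+1}$ is a newly drawn true model with probability at least $p$. If this happens and the epoch is not revealing, then $s_{j+1}\le r_{j+1}(x^*)-f_*+\zeta\le\zeta$.

Put $\alpha=\epsilon-\eta/2$, so that $\zeta<\alpha<1$ and $p(\alpha-\zeta)\ge\delta+2\zeta$. Let $A_j$ be the event that $s_0,\dots,s_j$ all exceed $\alpha$. The previous paragraph shows that
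\begin{equation}\label{eq:fall}
P\big(A_j\cap\{s_{j+1}\le\zeta\}\big)\ge pP(A_j)-\lambda .
\end{equation}
In particular $P(A_{j+1})\le(1-p)P(A_j)+\lambda$, and hence $P(A_J)\le\eta/8+\lambda/p$.

Now let $Y_j=(s_j-\alpha)\one_{A_j}$. Then
\[
Y_{j+1}=\big(s_{j+1}-\alpha+\max\{\alpha-s_{j+1},0\}\big)\one_{A_j}.
\]
The bound on the mean of $s_{j+1}$ and \eqref{eq:fall} give
\[
\EE\,Y_{j+1}\ge\EE\,Y_j-(\delta+2\zeta)P(A_j)+(\alpha-\zeta)\big(pP(A_j)-\lambda\big)\ge\EE\,Y_j-\lambda .
\]
Since $Y_0>\eta/2$ and $Y_J\le2\cdot\one_{A_J}$, we conclude that
\[
\frac\eta2-J\lambda\le\frac\eta4+\frac{2\lambda}p .
\]
As $J\ge2/p$, this gives $\lambda\ge\eta/(8J)$.
\end{proof}

\begin{theorem}\label{th:poly}
Let Assumptions \ref{ass:f} and \ref{ass:models} hold, let $f$ be $L$-Lipschitz, and let $\delta/p<\epsilon<LR$. With $\eta=\epsilon-\delta/p$, Algorithm~\ref{alg:poly} satisfies
\[
\EE(N_\epsilon)\le\frac{C}{p^6}\Big(\frac{LR}\eta\Big)^5\log^2\frac{8LR}\eta,
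\]
where $C$ is an absolute constant. There is a fixed polynomial $q$ such that, with probability at least $1/2$, the method produces an $\epsilon$-optimal iterate within $q(1/p,LR/\eta)$ function evaluations and $n\,q(1/p,LR/\eta)$ arithmetic operations.
\end{theorem}

\begin{proof}
We again take $L=R=1$. After a revealing epoch, the projection of $x^*-y$ onto the new subspace has norm greater than $\zeta$. The squared norm of the projection of $x^*$ has then increased by more than $\zeta^2$. So at most $\zeta^{-2}$ epochs are revealing.

By Lemma~\ref{lem:reveal}, the expected number of epochs that precede the first $\epsilon$-optimal iterate is at most $8J/(\eta\zeta^2)$. Each epoch draws $JT$ models, which gives the bound on $\EE(N_\epsilon)$.

By Markov's inequality, $N_\epsilon$ is at most twice this bound with probability at least $1/2$. Up to that time $\dim V\le N_\epsilon$, and at most $2N_\epsilon+1$ subspace minimizations are performed. If an orthonormal basis of $V$ is maintained, each conversion between $V$ and $\RR^n$ costs $O(n\dim V)$ operations. The bounds on the work follow.
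\end{proof}

\section{The accuracy $\delta/p$ cannot be improved}\label{sec:lower}

We now consider arbitrary, possibly randomized, algorithms. A \emph{call} may be made at any point of $\RR^n$ and returns both the function value and a model. Let $N$ be the number of calls up to and including the first one made at an $\epsilon$-optimal point.

Exact function values alone suffice to minimize a Lipschitz convex function with a number of calls that is polynomial in $n$ and $LR/\epsilon$ \cite{GLS,NS}. A lower bound for exact values must therefore involve the dimension.

\begin{theorem}\label{th:lower}
Let $0<p<1$, $L,R,\epsilon>0$ and $\delta>p\epsilon$, and put $\tau=\frac1{10}\min\{\delta/\epsilon-p,\,1-p\}$. There is a constant $c>0$, depending only on $\tau$, with the following property. For every $n$ and every algorithm, there are an $L$-Lipschitz function and models, satisfying Assumptions \ref{ass:f} and \ref{ass:models}, for which
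\[
\EE(N)\ge c\,\min\big\{n,\ \exp(cL^2R^2/\epsilon^2)\big\}.
\]
If the function values may contain deterministic errors of size at most $\tau\epsilon$, the bound becomes
\[
\EE(N)\ge c\,\exp\big(c\min\{n,L^2R^2/\epsilon^2\}\big).
\]
\end{theorem}

\begin{proof}
Put
\[
d=\min\big\{\lfloor n/2\rfloor,\ \lfloor\tau^2L^2R^2/\epsilon^2\rfloor-1\big\},\qquad d'=n-d .
\]
If $d<1/\tau$, both claims hold for small $c$ because $N\ge1$. So assume $d\ge1/\tau$, and scale so that $\epsilon=1$ and $L=1/\tau$. Then $R^2\ge d+1$ and $\delta\ge p+10\tau$.

\emph{The function.} Write points as $(x,z)\in\RR^d\times\RR^{d'}$, and let $\bar x$ be the mean of the coordinates of $x$. Choose a set $S\subset\{1,\dots,d\}$ of size $\lceil(p+\tau)d\rceil$ and a unit vector $h\in\RR^{d'}$, uniformly and independently. Define
\begin{align*}
\Psi(x,z)&=\max\Big\{0,\ \max_i\frac{-x_i}\tau,\ \frac{\bar x-p-2\tau}\tau,\ 2(\|z\|-1)\Big\},\\
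M(z)&=1+3\tau-2h^Tz,\\
f(x,z)&=\max\Big\{\Psi(x,z),\ M(z),\ \max_{i\in S}(1-x_i)\Big\}.
\end{align*}
The function $f$ is convex, nonnegative and $(1/\tau)$-Lipschitz. It vanishes at $(\one_S,h)$, a point of norm at most $R$. So $f_*=0$.

Call a point \emph{blind} if $|h^Tz|\le\tau\|z\|/4$. At a blind point with $\|z\|\le2$, we have $1+2\tau\le M\le1+4\tau$. At a blind point with $\|z\|>2$, we have $\Psi\ge\max\{2,M\}$. In both cases $F=\max\{\Psi,M\}$ is at least $1+2\tau$, and so
\[
1-x_i\le1+\tau\Psi\le1+\tau F\le F\qquad\text{for all }i.
\]
Thus $f=F>1$ at blind points. Such points are not $\epsilon$-optimal, and the values there do not depend on $S$.

\emph{The models.} We first define a \emph{reference rule} that depends on neither $S$ nor $h$. If $\Psi(x,z)\ge1+4\tau$, it returns a fixed measurable choice of subgradient of $\Psi$. Otherwise it returns $(-e_i,0)$, where $i$ is uniform in
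\[
I(x)=\{i:x_i\le p+5\tau\}.
\]
In this second case $\Psi<2$, so $\|z\|<2$, $x_i>-2\tau$ for all $i$, and $\bar x<p+4\tau$. With $\omega=|I(x)|/d$, we get
\[
p+4\tau>\bar x\ge-2\tau\omega+(1-\omega)(p+5\tau).
\]
This implies $\omega\ge\tau/2$.

Call a point \emph{ordinary} if it is blind and, when the second case applies, also satisfies $|S\cap I(x)|\ge p|I(x)|$. The oracle follows the reference rule at ordinary points, and returns an exact subgradient of $f$ elsewhere.

We check Assumption~\ref{ass:models} at an ordinary point. In the first case $f=\Psi$ at that point, so the answer is an exact subgradient of $f$. In the second case $f\le1+4\tau$ there, and $i\in S$ with probability at least $p$. For $i\in S$, the affine function $1-x_i$ lies below $f$ everywhere, and its value at the query point is at least
\[
1-p-5\tau\ge f(x,z)-(p+9\tau)\ge f(x,z)-\delta .
\]
So the model is true.

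\emph{The number of calls.} Consider a reference run, in which every call is answered by the value $F$ and the reference rule. Couple it with the real run. The two runs agree up to and including the choice of the first point that is not ordinary. Hence $P(N\le k)$ is at most the probability that one of the first $k$ points of the reference run is not ordinary.

The reference run is independent of $S$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, each of its points violates the condition on $S\cap I(x)$ with probability at most
\[
\exp(-2\tau^2|I(x)|)\le\exp(-\tau^3d).
\]

The reference run depends on $h$ only through the products $h^Tz$ at its query points. Orthonormalize their $z$-components successively, using an arbitrary new direction whenever a component lies in the span of the earlier directions. By rotational invariance, the products of $h$ with the first $k\le d'$ of these directions have the same joint law as the first $k$ coordinates of $h$. So, for every $k$, the projection of $h$ onto the span of the first $k$ components has expected squared norm at most $k/d'$. All $k$ points are blind unless this norm exceeds $\tau/4$, and by Markov's inequality that has probability at most $16k/(\tau^2d')$.

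We have shown that $P(N\le k)\le k\beta$, where $\beta=\exp(-\tau^3d)+16/(\tau^2d')$. Therefore
\[
\EE(N)\ge\sum_{k\ge0}\max\{1-k\beta,0\}\ge\frac1{2\beta},
\]
and the same bound holds for some fixed pair $(S,h)$. The first claim follows from $d'\ge n/2$, the definition of $d$, and $\exp(\tau^3d)\ge\tau^3d$.

For the second claim, report the value $\max\{\Psi,1+3\tau\}$ at blind points and $f$ elsewhere. The error is at most $\tau$. The reference run with these values is independent of both $S$ and $h$. By the standard bound on spherical caps, each of its points fails to be blind with probability at most $2\exp(-\tau^2d'/32)$. The argument now applies with $\beta=\exp(-\tau^3d)+2\exp(-\tau^2d'/32)$.
\end{proof}

\begin{remark}
For fixed $p<1$ and a fixed ratio $\epsilon/\delta\in(1,1/p)$, the subgradient method would need $O(L^2R^2/\epsilon^2)$ calls if all models were true. Theorem~\ref{th:lower} shows that, in high dimension, false models make the same task exponentially hard. For a fixed ratio above $1/p$, they cost only a constant factor by Theorem~\ref{th:main}. We make no claim about the boundary case $\epsilon=\delta/p$.
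\end{remark}

\section{Random models}\label{sec:models}

\paragraph{Sources of true models.}
Each of the following gives a true model at $x\in\BB$, provided that $\|g\|\le L$.
\begin{itemize}
\item The vector $g$ is within $\delta/(2R)$ of a subgradient at $x$. A sample average may meet this requirement with some probability.
\item The function $f$ is $L$-Lipschitz, and $g$ is a convex combination of subgradients at points within $\delta/(2L)$ of $x$. This covers gradient sampling and slightly outdated subgradients.
\item We have $f(x)=\max_sF(x,s)$ with $F$ convex in $x$, and $g$ is a subgradient of $F(\cdot,s)$ at $x$ for some $s$ that is $\delta$-optimal there. This covers Lagrangian relaxation with inexact subproblem solutions.
\end{itemize}
In the last two cases, true slopes at the same point may differ by an amount of order $L$. Our results allow the computation to fail in an arbitrary way, as long as it succeeds with conditional probability at least $p$.

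\paragraph{Inexact function values.}
The proof of Theorem~\ref{th:main} uses neither the convexity of $f$ nor the optimality of $x^*$. It uses only Assumption~\ref{ass:models} and $x^*\in\BB$. Suppose that we observe a measurable function $\tilde f$ with $|\tilde f-f|\le\delta_0$, as in \cite{BCS21}. A slope that is true for $f$ with parameter $\delta$ is true for $\tilde f$ with parameter $\delta+2\delta_0$. So, for $\epsilon>(\delta+2\delta_0)/p$, Algorithm~\ref{alg:main} applied to $\tilde f$ finds a point with $f(x)-f_*\le\epsilon+2\delta_0$. The bound of Theorem~\ref{th:main} holds with $\delta+2\delta_0$ in place of $\delta$.

\paragraph{Smooth objectives.}
If $\nabla f$ is $L_1$-Lipschitz, a $\delta$-subgradient is within $\sqrt{2L_1\delta}$ of the gradient, and this bound is attained for quadratics. Treating it as a generic gradient error leads, in the usual analysis, to a term of order $R\sqrt{L_1\delta}$ in the final accuracy. Theorem~\ref{th:main} applies with $L=2L_1R+\sqrt{2L_1\delta}$ and reaches any accuracy above $\delta/p$, although at the nonsmooth rate.

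\section{Conclusions}

The principle that probabilistic models cost only a constant factor does not depend on smoothness or on descent. For convex objectives with exact function values, it holds for every $p>0$ and in every dimension, provided that the target accuracy exceeds $\delta/p$ by a fixed factor. For $p<1$ and a target below $\delta/p$ by a fixed factor, the dimension-free complexity is at least exponential.

Three questions remain open. The first is whether a single method can combine the optimal rate with polynomial work. The second is the correct dependence on $p$ and $\theta$ in Theorem~\ref{th:main}. The third is whether the methods can adapt to unknown values of $p$, $\delta$, $L$ and $R$ without a loss in the rate.

\begin{thebibliography}{99}\small

\bibitem{AA} A.~R. Asadi and E.~Abbe, Chaining meets chain rule: multilevel entropic regularization and training of neural networks, \emph{J. Mach. Learn. Res.} 21 (2020).

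\bibitem{AB} J.-Y. Audibert and O.~Bousquet, Combining PAC-Bayesian and generic chaining bounds, \emph{J. Mach. Learn. Res.} 8 (2007).

\bibitem{BSV} A.~S. Bandeira, K.~Scheinberg and L.~N. Vicente, Convergence of trust-region methods based on probabilistic models, \emph{SIAM J. Optim.} 24 (2014).

\bibitem{BCS21} A.~S. Berahas, L.~Cao and K.~Scheinberg, Global convergence rate analysis of a generic line search algorithm with noise, \emph{SIAM J. Optim.} 31 (2021).

\bibitem{BCS26} A.~S. Berahas, L.~Cao and K.~Scheinberg, Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086 (2026).

\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg, Convergence rate analysis of a stochastic trust-region method via supermartingales, \emph{INFORMS J. Optim.} 1 (2019).

\bibitem{BE} S.~Bubeck and R.~Eldan, Multi-scale exploration of convex functions and bandit convex optimization, \emph{Proc. COLT} (2016).

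\bibitem{CS} C.~Cartis and K.~Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, \emph{Math. Program.} 169 (2018); arXiv:1505.06070.

\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant, Learning from untrusted data, \emph{Proc. STOC} (2017).

\bibitem{DGN} O.~Devolder, F.~Glineur and Yu.~Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014).

\bibitem{EK} E.~Emamjomeh-Zadeh and D.~Kempe, A general framework for robust interactive learning, arXiv:1710.05422 (2017).

\bibitem{GG} P.~Gaillard and S.~Gerchinovitz, A chaining algorithm for online nonparametric regression, \emph{Proc. COLT} (2015).

\bibitem{GRVZ} S.~Gratton, C.~W. Royer, L.~N. Vicente and Z.~Zhang, Direct search based on probabilistic descent, \emph{SIAM J. Optim.} 25 (2015).

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer (1988).

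\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{JSX} B.~Jin, K.~Scheinberg and M.~Xie, High probability complexity bounds for adaptive step search based on stochastic oracles, \emph{SIAM J. Optim.} 34 (2024).

\bibitem{Kiwiel} K.~C. Kiwiel, Convergence of approximate and incremental subgradient methods for convex optimization, \emph{SIAM J. Optim.} 14 (2004).

\bibitem{LST} J.~Langford and J.~Shawe-Taylor, PAC-Bayes and margins, \emph{Proc. NIPS} (2002).

\bibitem{LSV} Y.~T. Lee, A.~Sidford and S.~S. Vempala, Efficient convex optimization with membership oracles, \emph{Proc. COLT} (2018).

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley (1983).

\bibitem{NS} Yu.~Nesterov and V.~Spokoiny, Random gradient-free minimization of convex functions, \emph{Found. Comput. Math.} 17 (2017).

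\bibitem{NST} L.~M. Nguyen, K.~Scheinberg and T.~H. Tran, Stochastic ISTA/FISTA adaptive step search algorithms for convex composite optimization, arXiv:2402.15646 (2024).

\bibitem{PS} C.~Paquette and K.~Scheinberg, A stochastic line search method with expected complexity analysis, \emph{SIAM J. Optim.} 30 (2020).

\bibitem{PSBR} A.~Prasad, A.~S. Suggala, S.~Balakrishnan and P.~Ravikumar, Robust estimation via robust gradient estimation, \emph{J. R. Stat. Soc. Ser. B} 82 (2020).

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari, Online learning via sequential complexities, \emph{J. Mach. Learn. Res.} 16 (2015).

\bibitem{SX} K.~Scheinberg and M.~Xie, Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis, arXiv:2511.19411 (2025).

\bibitem{TUWA} B.~Turan, C.~A. Uribe, H.-T. Wai and M.~Alizadeh, On robustness of the normalized subgradient method with randomly corrupted subgradients, \emph{Proc. American Control Conference} (2021).

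\bibitem{ZLHG} S.~Zhang, S.~Liao, C.~Han and T.~Guo, Safeguarded accelerated adaptive search under unreliable gradient oracles, arXiv:2604.15526 (2026).

\end{thebibliography}

\end{document}
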